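# ε-Sparse Weights for Probabilistic Mixture Models in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the complexity of the $\ell_0$-regularized update of mixture weights introduced by Phan and Idé, who solved it in $O(K^2)$ time for $K$ components. We find a global optimum deterministically in $O(K)$ time from unsorted input, which is optimal. The main idea is to search for the number of pruned components and for the Lagrange multiplier simultaneously. After one sort, the method answers any choice of the two regularization parameters in $O(\log K)$ time, and the whole regularization path takes $O(K)$ time. We then let the parameters depend on the component. With any fixed number of distinct parameter pairs, the problem takes $O(K)$ time on sorted input and $O(K\log\log K)$ time otherwise. Without this restriction it is NP-hard, but it has a fully polynomial approximation scheme.

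## 1 Introduction

A common way to choose the size of a mixture model is to start from many candidate components and let the weight update discard most of them [5]. The update is repeated at every iteration of the learning procedure and for every parameter value that is tried. Its cost therefore matters when the pool of candidates is large.

Phan and Idé [13] turned this pruning step into a well-defined optimization problem. Since the log likelihood keeps all weights positive, they charge a penalty $\tau$ for each weight that exceeds a small threshold $\epsilon$. Their main result [13, Theorem 4.1] computes a global optimum in $O(K^2)$ time by enumerating both the number of pruned components and a break-point among them. The formulation was later carried over to Hawkes processes [8]. We know of no better bound for the mixture problem.

The closest other work concerns sparse projections with exact zeros. Pan and Yan [12] treat the Kullback–Leibler divergence with its arguments in the opposite order, and Noarov et al. [11] treat a broad family of Bregman divergences. Both prove that the optimal cost is convex in the support size, and [11] uses this to find the best size with $O(\log K)$ renormalizations. These theorems do not cover our problem, where a zero weight has infinite cost and a pruned weight remains a variable in $(0,\epsilon]$. Moreover, any method that begins by sorting needs $\Omega(K\log K)$ comparisons.

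We solve the problem of Phan and Idé in $O(K)$ worst-case time, without sorting (Theorem 4.1). We also compute its regularization path in $O(K\log K)$ time, and both bounds are optimal (Theorem 4.2). The analysis gives the exact interval of penalties that produces each sparsity level (Theorem 3.1), which sharpens the existence statements in [13, Theorem 3.1]. Finally, we allow components to have different penalties and thresholds, as is natural when they have different numbers of free parameters. We obtain a nearly linear exact algorithm for a fixed number of parameter pairs (Theorem 5.1), and we prove hardness and give an approximation scheme for the general case (Theorem 5.2).

Several of our tools are borrowed. Noarov et al. [11] also derive discrete convexity from a dual formula. Median selection is a classical substitute for sorting in continuous allocation problems [3], and we use it in the deferred form of Karp, Motwani and Raghavan [9]. Interleaving two binary searches is an idea used for geometric fixed points by Kirkpatrick and Snoeyink [10]. Grouping items into classes with convex costs, so as to apply integer programming in fixed dimension, follows Bredereck et al. [2].

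## 2 Background: ε-sparse mixture weights

Consider a mixture with $K\ge2$ components, and write $[m]=\{1,\dots,m\}$. Let $a_k>0$ be the average posterior probability that a sample belongs to component $k$, so that $\sum_k a_k=1$. Given penalties $\tau_k>0$ and thresholds $\epsilon_k\in(0,1)$, the weight update is

$$
\begin{aligned}
\min_{\boldsymbol\pi,\boldsymbol y}\quad&-\sum_{k=1}^K a_k\ln\pi_k+\sum_{k=1}^K\tau_ky_k\\
\text{s.t.}\quad&\sum_{k=1}^K\pi_k=1,\quad \pi_k\ge0,\quad y_k\ge\pi_k-\epsilon_k,\quad y_k\in\{0,1\}.
\end{aligned}\tag{2.1}
$$

**Definition 1.** *A class is a maximal set of components with the same pair $(\tau_k,\epsilon_k)$. The number of classes is denoted by $d$. The problem is uniform if $d=1$, and we then write $\tau$ and $\epsilon$ for the common values.*

The uniform problem is exactly Eq. (3.8) of [13].

Call component $k$ *active* if $\pi_k>\epsilon_k$. Eliminating $\boldsymbol y$ and subtracting the entropy of $\boldsymbol a$ turns (2.1) into the minimization, over the probability simplex, of

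$$
g(\boldsymbol\pi)=\mathrm{KL}(\boldsymbol a\|\boldsymbol\pi)+\sum_{k:\,\pi_k>\epsilon_k}\tau_k,
\qquad
\mathrm{KL}(\boldsymbol a\|\boldsymbol\pi)=\sum_k a_k\ln\frac{a_k}{\pi_k}.
\tag{2.2}
$$

As in the quadratic bound of [13], arithmetic operations, comparisons and logarithms of real numbers have unit cost. Rounding of real numbers is not available. The only exception is Theorem 5.2, which concerns rational input and bit complexity.

## 3 Convex dual formulation for mixture weights

Call $S\subseteq[K]$ *admissible* if $S\ne[K]$ or $\sum_k\epsilon_k\ge1$. For such a set define

$$
V(S)=\min\Big\{\mathrm{KL}(\boldsymbol a\|\boldsymbol\pi):\ \boldsymbol\pi>0,\ \sum_k\pi_k=1,\ \pi_k\le\epsilon_k\ (k\in S)\Big\},
\qquad
G(S)=V(S)+\sum_{k\notin S}\tau_k .
$$

For any $S$ and any multiplier $\lambda>0$, put

$$
\pi_k(S,\lambda)=\begin{cases}\min\{a_k/\lambda,\epsilon_k\},&k\in S,\\ a_k/\lambda,&k\notin S,\end{cases}
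\qquad
s(S,\lambda)=\sum_k\pi_k(S,\lambda),
\tag{3.1}
$$

$$
D_k(\lambda)=\begin{cases}a_k\ln\dfrac{a_k}{\lambda\epsilon_k}-a_k+\lambda\epsilon_k,&a_k>\lambda\epsilon_k,\\ 0,&\text{otherwise,}\end{cases}
\qquad
L(S,\lambda)=\ln\lambda+1-\lambda+\sum_{k\in S}D_k(\lambda).
$$

The quantity $D_k(\lambda)$ is the cost of capping component $k$ at multiplier $\lambda$. It is nonnegative, nondecreasing in $a_k$ and nonincreasing in $\lambda$. Its derivative in $\lambda$ is $-\max\{a_k/\lambda-\epsilon_k,0\}$, so

$$
\partial_\lambda L(S,\lambda)=s(S,\lambda)-1.\tag{3.2}
$$

The first lemma is a dual form of the KKT analysis in [13, Section 4].

**Lemma 3.1.** *Let $S$ be admissible.*

(i) *There is $\lambda_S\in(0,1]$ such that $s(S,\lambda)\ge1$ if and only if $\lambda\le\lambda_S$. It satisfies $s(S,\lambda_S)=1$.*

(ii) *The vector $\boldsymbol\pi^S=\boldsymbol\pi(S,\lambda_S)$ attains $V(S)$, and $V(S)=L(S,\lambda_S)=\max_{\lambda>0}L(S,\lambda)$.*

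(iii) *Let $T=\{k\in S:a_k>\lambda_S\epsilon_k\}$, $A=1-\sum_{k\in T}a_k$ and $E=\sum_{k\in T}\epsilon_k$. Then $A>0$ and*

$$
\lambda_S=\frac{A}{1-E},\qquad V(S)=A\ln\lambda_S+\sum_{k\in T}a_k\ln\frac{a_k}{\epsilon_k}.\tag{3.3}
$$

*Proof.* (i) The function $s(S,\cdot)$ is continuous, nonincreasing and at most $1/\lambda$. By admissibility it is at least 1 for small $\lambda$. Take the largest $\lambda$ at which it is at least 1.

(ii) Every feasible $\boldsymbol\pi$ satisfies

$$
\mathrm{KL}(\boldsymbol a\|\boldsymbol\pi)=\sum_k\Big(a_k\ln\frac{a_k}{\pi_k}+\lambda\pi_k\Big)-\lambda .
$$

Over its allowed range, the $k$-th summand is minimized at $\pi_k(S,\lambda)$. The minimum is $a_k\ln\lambda+a_k$, increased by $D_k(\lambda)$ if $k\in S$. Hence $\mathrm{KL}(\boldsymbol a\|\boldsymbol\pi)\ge L(S,\lambda)$ for all $\lambda$. By (i), $\boldsymbol\pi^S$ is feasible, and it gives equality at $\lambda_S$.

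(iii) If $A=0$, then $T=[K]$ and $s(S,\cdot)$ is constant near $\lambda_S$, contradicting (i). The formulas follow from $1=s(S,\lambda_S)=A/\lambda_S+E$ and substitution of $\boldsymbol\pi^S$. □

Let the classes have sizes $K_1,\dots,K_d$. Order each class by increasing $a_k$, breaking ties by index. For an integer vector $\boldsymbol m$ with $0\le m_i\le K_i$, let $S_{\boldsymbol m}$ consist of the first $m_i$ members of each class $i$. Part (ii) below extends [13, Lemma 4.1].

**Lemma 3.2.** *The function $G$ has the following properties.*

(i) *If $S$ minimizes $G$, then $\boldsymbol\pi^S$ minimizes $g$. If $\boldsymbol\pi$ minimizes $g$, then its set of inactive components minimizes $G$.*

(ii) *If an admissible set $S$ has $m_i$ members in each class $i$, then $G(S_{\boldsymbol m})\le G(S)$.*

(iii) *There is a convex function $\widehat G:\prod_i[0,K_i]\to\mathbb R\cup\{+\infty\}$ with $\widehat G(\boldsymbol m)=G(S_{\boldsymbol m})$ whenever $S_{\boldsymbol m}$ is admissible.*

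*Proof.* (i) We have $g(\boldsymbol\pi^S)\le G(S)$. Conversely, the inactive set $S$ of a positive probability vector $\boldsymbol\pi$ is admissible and satisfies $G(S)\le g(\boldsymbol\pi)$.

(ii) Within a class, $D_k(\lambda)$ is nondecreasing along the chosen order. Thus $L(S_{\boldsymbol m},\lambda)\le L(S,\lambda)$ for every $\lambda$, while the penalties agree. Apply Lemma 3.1(ii).

(iii) For fixed $\lambda$, the sum of the first $m_i$ values $D_k(\lambda)$ in class $i$ has nondecreasing increments. Its piecewise linear interpolation in $m_i$ is therefore convex. The total penalty is affine in $\boldsymbol m$. Add these functions and $\ln\lambda+1-\lambda$, and take the supremum over $\lambda$. □

From here to the end of Section 4 the problem is uniform. For the analysis we index components by rank, so that $a_1\le\dots\le a_K$. The algorithm is not given this order. We write $m$ in place of the set $[m]$, as in $V(m)$, $\lambda_m$, $s(m,\lambda)$ and $\boldsymbol\pi^m$. Both $s(m,\lambda)$ and $\lambda_m$ are nonincreasing in $m$, and $D_m(\lambda)$ is nondecreasing in $m$.

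The largest admissible $m$ is $M=K$ if $K\epsilon\ge1$, and $M=K-1$ otherwise. Let $m_0=|\{k:a_k\le\epsilon\}|$, which is at most $M$. Define

$$
\Delta_m=V(m)-V(m-1),\qquad b_m=D_m(\lambda_m)\qquad(1\le m\le M),
$$

with $\Delta_0=b_0=0$ and $\Delta_{M+1}=+\infty$.

**Theorem 3.1.** *The uniform problem has the following structure.*

(i) *$\Delta_m\le b_m\le\Delta_{m+1}$ for $0\le m\le M$. Moreover, $0=\Delta_0=\dots=\Delta_{m_0}<\Delta_{m_0+1}<\dots<\Delta_{M+1}$.*

(ii) *For $m_0\le m\le M$, the vector $\boldsymbol\pi^m$ is optimal if and only if $\Delta_m\le\tau\le\Delta_{m+1}$. If both inequalities are strict, every optimum has exactly $K-m$ active components.*

(iii) *The unregularized solution $\boldsymbol a$ is optimal if and only if $\tau\le\Delta_{m_0+1}$. For $\epsilon<a_1$ this threshold is*

$$
\Delta_1=a_1\ln\frac{a_1}{\epsilon}+(1-a_1)\ln\frac{1-a_1}{1-\epsilon}.
$$

Thus no sparsity level is skipped as $\tau$ grows, even if some $a_k$ coincide. For comparison, the proof of [13, Theorem 3.1(iii)] recovers $\boldsymbol a$ at $\epsilon=a_1/2$ and $\tau=\Delta_1/(2K)$. The exact threshold is larger by a factor of $2K$.

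*Proof.* (i) For $1\le m\le M$, Lemma 3.1(ii) gives

$$
V(m-1)\ge L(m-1,\lambda_m)=V(m)-b_m,
$$

$$
V(m)\ge L(m,\lambda_{m-1})=V(m-1)+D_m(\lambda_{m-1})\ge V(m-1)+b_{m-1}.\tag{3.4}
$$

Hence $b_{m-1}\le\Delta_m\le b_m$. For $m\le m_0$ the vector $\boldsymbol a$ is feasible, so $V(m)=0$. For $m>m_0$ we have $a_m>\epsilon\ge\lambda_{m-1}\epsilon$, and so $s(m,\lambda_{m-1})<s(m-1,\lambda_{m-1})=1$. By (3.2), $\lambda_{m-1}$ does not maximize $L(m,\cdot)$. The first inequality in (3.4) is then strict, which gives $\Delta_m>b_{m-1}\ge\Delta_{m-1}$.

(ii) We have $G(m)-G(m-1)=\Delta_m-\tau$. By (i), $m$ minimizes $G$ over $\{0,\dots,M\}$ exactly when $\Delta_m\le\tau\le\Delta_{m+1}$, and it is the only minimizer when both inequalities are strict. Lemma 3.2 now gives sufficiency and the count of active components.

The open interval is nonempty and $\boldsymbol\pi^m$ does not depend on $\tau$, so $\boldsymbol\pi^m$ has exactly $K-m$ active components. Its inactive set is therefore $[m]$, and Lemma 3.2(i) gives necessity.

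(iii) Apply (ii) to $\boldsymbol\pi^{m_0}=\boldsymbol a$. If $\epsilon<a_1$, then $m_0=0$, and (3.3) with $T=\{1\}$ gives the formula. □

## 4 Linear time algorithm for the ε-sparse problem

Theorem 3.1 permits a binary search over $m$. However, each step would need its own search for $\lambda_m$, and on unsorted data this costs $O(K\log K)$ in total. We avoid the inner searches by sharing a single search for the multiplier among all steps.

Call $m\in[K]$ *cheap* if $m\le M$ and $b_m\le\tau$. By Theorem 3.1(i) the sequence $b_m$ is nondecreasing, so the cheap indices form a set $[m^\circ]$, possibly with $m^\circ=0$.

**Lemma 4.1.** *Some $m\in\{m^\circ,m^\circ+1\}$ with $m\le M$ minimizes $G$.*

*Proof.* For $1\le m\le m^\circ$ we have $\Delta_m\le b_m\le\tau$. For $m^\circ+2\le m\le M$ we have $\Delta_m\ge b_{m-1}>\tau$. Thus $G$ is nonincreasing up to $m^\circ$ and increasing from $m^\circ+1$ on. □

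To decide whether $m$ is cheap, we use a trial multiplier $\lambda$. For $1\le m\le M$, define the *type* of the pair $(m,\lambda)$ by the following table.

| | $D_m(\lambda)\le\tau$ | $D_m(\lambda)>\tau$ |
|---|---|---|
| $s(m,\lambda)\ge1$ | YES | LOW |
| $s(m,\lambda)<1$ | HIGH | NO |

Two of the types settle the question for $m$. The other two give information about every index at once.

**Lemma 4.2.** *Let $1\le m,m'\le M$ and $\lambda>0$.*

(i) *If $(m,\lambda)$ has type YES, then $m$ is cheap. If it has type NO, then $m$ is not cheap.*

(ii) *If $(m',\lambda)$ has type LOW and $s(m,\lambda)<1$, then $m$ is not cheap.*

(iii) *If $(m',\lambda)$ has type HIGH and $s(m,\lambda)\ge1$, then $m$ is cheap.*

*Proof.* (i) Type YES gives $\lambda_m\ge\lambda$, so $b_m\le D_m(\lambda)\le\tau$. Type NO gives $\lambda_m<\lambda$, so $b_m\ge D_m(\lambda)>\tau$.

(ii) Since $s(m,\lambda)<1\le s(m',\lambda)$, we have $m>m'$. Then $D_m(\lambda)\ge D_{m'}(\lambda)>\tau$, so $(m,\lambda)$ has type NO.

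(iii) Since $s(m,\lambda)\ge1>s(m',\lambda)$, we have $m<m'$. Then $D_m(\lambda)\le D_{m'}(\lambda)\le\tau$, so $(m,\lambda)$ has type YES. □

Our trial multipliers are the break-points $a_j/\epsilon$. Define the prefix sums

$$
P_j=\sum_{k\le j}a_k,\qquad H_j=\sum_{k\le j}a_k\ln a_k .
$$

With $t=\min\{j,m\}$, Eq. (3.1) gives

$$
s(m,a_j/\epsilon)=\frac{\epsilon(1-P_m+P_t)}{a_j}+(m-t)\epsilon .\tag{4.1}
$$

Let $j_m=|\{k:a_k\le\lambda_m\epsilon\}|$. By Lemma 3.1(i), this is the largest $j$ with $s(m,a_j/\epsilon)\ge1$, or 0 if there is none. With $t=\min\{j_m,m\}$, Eq. (3.3) becomes

$$
\begin{aligned}
\lambda_m&=\frac{1-P_m+P_t}{1-(m-t)\epsilon},\\
V(m)&=(1-P_m+P_t)\ln\lambda_m+H_m-H_t-(P_m-P_t)\ln\epsilon .
\end{aligned}\tag{4.2}
$$

These formulas take constant time once the triples $(a_j,P_j,H_j)$ are known at the two ranks involved. It remains to supply the triples without sorting.

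A *descent* starts from $(l,r)=(0,K+1)$. At each step with $r-l>1$, it requests the triple at rank $j=\lfloor(l+r)/2\rfloor$ and may then replace $l$ or $r$ by $j$. The next lemma is the deferred search tree of [9], with prefix sums added.

**Lemma 4.3.** *On unsorted input, any $n$ adaptive and possibly interleaved descents can be served in $O(K\log(2n)+n\log(2K))$ time. For each requested rank $j$, the first $j$ positions of the array then hold the $j$ smallest entries.*

*Proof.* The intervals $(l,r)$ form a binary tree. We maintain the invariant that when $(l,r)$ is reached, positions $l+1,\dots,r-1$ hold the entries of those ranks, and $P_l,H_l$ are known.

On the first visit, find the entry of rank $j$ by deterministic linear-time selection [1] and partition the block around it. Obtain $P_j,H_j$ from $P_l,H_l$ by summing over positions $l+1,\dots,j$. This establishes the invariant for both children. We store the triple, so later visits take constant time.

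A block at depth $h$ has at most $K/2^h$ entries, and at most $\min\{2^h,n\}$ such blocks are visited. First visits therefore cost $O\big(\sum_h\min\{2^h,n\}K/2^h\big)=O(K\log(2n))$. □

Algorithm 1 combines these ingredients. The interval $(l,r)$ searches for $m^\circ$, and $(u,v)$ searches among the break-points.

**Algorithm 1** Interleaved Weight Selection, `IWS`$(\boldsymbol a,\tau,\epsilon)$

```
(l, r) ← (0, K+1);  (u, v) ← (0, K+1)
while r − l > 1 do
    m ← ⌊(l + r)/2⌋
    if m > M then r ← m
    else if v − u > 1 then
        j ← ⌊(u + v)/2⌋
        according to the type of (m, a_j/ε):
            YES: l ← m     NO: r ← m     LOW: u ← j     HIGH: v ← j
    else if u ≥ 1 and s(m, a_u/ε) < 1 then r ← m
    else if v ≤ K and s(m, a_v/ε) ≥ 1 then l ← m
    else
        compute λ_m from (4.2) with j_m = u
        if D_m(λ_m) ≤ τ then l ← m else r ← m
    end if
end while
for m ∈ {l, l+1} with m ≤ M do
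    find j_m by one descent, using (4.1)
    compute λ_m and G(m) = V(m) + τ(K − m) from (4.2)
end for
return the pair (m, λ_m) with the smaller G(m)
```

The weights are read off from the returned pair by (3.1). We can now prove the main result.

**Theorem 4.1.** *Consider the uniform problem with any $\tau>0$ and $\epsilon\in(0,1)$.*

(i) *Algorithm 1 yields a global optimum of (2.1) from unsorted input in deterministic $O(K)$ time.*

(ii) *After $O(K\log K)$ preprocessing that depends only on $\boldsymbol a$, it returns an optimal pair $(m,\lambda_m)$ for any $(\tau,\epsilon)$ in $O(\log K)$ time.*

*Proof.* We show that the loop preserves $l\le m^\circ<r$. An index $m>M$ is not cheap by definition, and the updates for YES and NO are justified by Lemma 4.2(i).

Whenever $u\ge1$, some earlier pair $(m',a_u/\epsilon)$ had type LOW. Whenever $v\le K$, some earlier pair $(m'',a_v/\epsilon)$ had type HIGH. Lemma 4.2(ii) and (iii) therefore justify the two branches that test $a_u$ and $a_v$.

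In the last branch, $v=u+1$ and both of those tests have failed. With the conventions $a_0=0$ and $a_{K+1}=\infty$, Lemma 3.1(i) gives $a_u\le\lambda_m\epsilon<a_{u+1}$. Hence $j_m=u$, and the algorithm compares $b_m$ itself with $\tau$.

Each iteration advances one of the two descents, so the loop stops after at most $2\lceil\log_2(K+1)\rceil$ iterations, with $l=m^\circ$. Lemmas 4.1 and 3.2 show that the output is optimal.

The whole algorithm makes at most four descents and $O(\log K)$ other operations. By Lemma 4.3 this costs $O(K)$. The returned $m$ is zero or a requested rank, so the $m$ smallest entries have been identified and the weights can be written in $O(K)$ time. This proves (i). For (ii), sort $\boldsymbol a$ and tabulate all the triples. □

The penalty is usually tuned by comparing several solutions. By the *regularization path* for a fixed $\epsilon$, we mean the order in which components become inactive as $\tau$ grows, together with all $\lambda_m$ and $\Delta_m$. By Theorem 3.1 it specifies an optimum for every $\tau$.

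**Theorem 4.2.** *For the uniform problem:*

(i) *The regularization path can be computed in $O(K)$ time after sorting $\boldsymbol a$.*

(ii) *On unsorted input, computing the path requires $\Omega(K\log K)$ comparisons in the worst case.*

(iii) *A deterministic algorithm that only reports the number of active components of an optimum must read at least $K-1$ entries of $\boldsymbol a$ in the worst case.*

*Proof.* (i) Since $\lambda_m$ is nonincreasing in $m$, so is $j_m$. Start with $j=K$. For $m=0,\dots,M$, decrease $j$ until $j=0$ or the value (4.1) is at least 1, and then apply (4.2). There are at most $K$ decrements in total.

(ii) Take distinct $a_k$, all larger than $\epsilon$. By Theorem 3.1 the path reveals their sorted order. The decision tree of the algorithm thus has at least $K!$ leaves.

(iii) Let $a_k=1/K$ for all $k$, $\epsilon=1/(2K)$ and $0<\tau<\Delta_1$. Every optimum has $K$ active components. If two entries are unread, change them to $1/(4K)$ and $7/(4K)$. The new instance has $g(\boldsymbol a)=(K-1)\tau$, so none of its optima has $K$ active components. The algorithm errs on one of the two instances. □

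Part (i) also handles an arbitrary nondecreasing penalty $h$ on the number of active components, including a hard limit on that number. The argument of Lemma 3.2 reduces this problem to minimizing $V(m)+h(K-m)$ along the path.

## 5 Component-specific penalties and thresholds

We return to the general problem (2.1). The inactive components need no longer be those with the smallest $a_k$ overall. Enumerating their number in each class, in the manner of [13], gives $\prod_i(K_i+1)$ candidates, which can be of order $K^d$ for fixed $d$.

**5.1 Few classes.** We use the following theorem of Veselov, Gribanov, Zolotykh and Chirkov [14].

> Let $d\ge2$ and $\rho\ge2$, and let $\Phi:\mathbb R^d\to\mathbb R$ be convex. A minimizer of $\Phi$ over the integer points of the ball of radius $\rho$ about the origin can be found with $2^{O(d^2\log d)}\log\rho$ comparisons between values of $\Phi$ at integer points, and $2^{O(d^2\log d)}(\log\rho)^{O(1)}$ further bit operations.

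Their theorem covers all discrete convic functions. These include the restrictions of convex functions to integer points; see [4, Section 2], where they are called discretely conic.

**Theorem 5.1.** *With $d\ge2$ classes, a global optimum of (2.1) can be found in time*

$$
O\big(K(d^2\log d+\log\log K)\big)+2^{O(d^2\log d)}(\log K)^{O(1)} .
$$

*If each class is supplied in sorted order, the first term can be replaced by $O(K)$.*

*Proof.* Forming the classes takes $O(K\log d)$ time. By Lemma 3.2 it suffices to minimize $G(S_{\boldsymbol m})$. We evaluate $G([K])$ directly if $[K]$ is admissible. Every other candidate lies in one of the $d$ boxes obtained from $\prod_i[0,K_i]$ by lowering one upper bound by 1. Fix such a box $\mathcal B$. All its integer points give admissible sets.

*Reduction to comparisons.* Let $\overline G$ be the lower convex envelope of the values $G(S_{\boldsymbol m})$ on $\mathcal B\cap\mathbb Z^d$. By Lemma 3.2(iii), it agrees with these values. It is polyhedral, hence Lipschitz on $\mathcal B$. Take $C$ larger than both its $\ell_1$-Lipschitz constant and $\max\overline G-\min\overline G$, and define the convex function

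$$
\Phi(\boldsymbol x)=\min_{\boldsymbol z\in\mathcal B}\big\{\overline G(\boldsymbol z)+C\|\boldsymbol x-\boldsymbol z\|_1\big\}.
$$

Let $\bar{\boldsymbol x}$ be the coordinatewise projection of $\boldsymbol x$ onto $\mathcal B$. For $\boldsymbol z\in\mathcal B$ we have $\|\boldsymbol x-\boldsymbol z\|_1=\|\boldsymbol x-\bar{\boldsymbol x}\|_1+\|\bar{\boldsymbol x}-\boldsymbol z\|_1$, so the minimum is attained at $\bar{\boldsymbol x}$.

Comparing values of $\Phi$ at integer points is therefore the same as comparing the pairs $\big(\|\boldsymbol x-\bar{\boldsymbol x}\|_1,\ G(S_{\bar{\boldsymbol x}})\big)$ lexicographically. In particular, $C$ need not be computed, and every integer minimizer of $\Phi$ lies in $\mathcal B$. The quoted theorem with $\rho=K$ solves all $d$ boxes with $2^{O(d^2\log d)}\log K$ evaluations of $G$.

*Cost of the evaluations.* Keep one tree from Lemma 4.3 for each class, shared by all evaluations. Fix $S=S_{\boldsymbol m}$. One descent per class gives the prefix sums at the ranks $m_i$. For a given $\lambda$, one more descent per class finds the last entry with $a_k\le\lambda\epsilon_k$. As in (4.1), these data determine $s(S,\lambda)$.

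By Lemma 3.1(i), $a_k\le\lambda_S\epsilon_k$ if and only if $s(S,a_k/\epsilon_k)\ge1$. A descent in each class, guided by this test, therefore identifies the set $T$ of Lemma 3.1(iii) as one interval of ranks per class. Then (3.3) gives $\lambda_S$ and $G(S)$.

One evaluation thus uses $O(d^2\log K)$ descents, and the total number of descents is $n=2^{O(d^2\log d)}\log^2K$. Summing the bound of Lemma 4.3 over the classes gives the first claim. For sorted classes, all prefix sums are tabulated in $O(K)$ time instead. □

**5.2 Arbitrarily many classes.** Unless P = NP, the dependence on $d$ cannot be made polynomial in the bit model, even when only one of the two parameters varies.

**Theorem 5.2.** *Suppose the input is rational.*

(i) *Deciding whether $\min g$ is at most a given rational number is NP-hard. This holds when all $\epsilon_k$ are equal, and it also holds when all $\tau_k$ are equal.*

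(ii) *For rational $\delta\in(0,1)$, a probability vector with $g(\boldsymbol\pi)\le(1+\delta)\min g$ can be found in time polynomial in the input length and $1/\delta$.*

The objective of (2.1) exceeds $g$ by a nonnegative constant, so the guarantee in (ii) holds for it as well.

*Proof.* (i) We reduce from the NP-complete problem Partition [6]. Given positive integers $w_1,\dots,w_K$ with even sum $2B$, it asks whether $w(S)=\sum_{k\in S}w_k$ equals $B$ for some $S$. For positive rationals $e_k$ chosen below, set

$$
Z=\sum_k(w_k+e_k),\qquad a_k=\frac{w_k+e_k}{Z},\qquad \epsilon_k=\frac{e_k}{Z-B},\qquad \mu=1-\frac BZ .
$$

Then $\epsilon_k\in(0,1)$, $\mu\in(1/2,1)$ and $a_k-\mu\epsilon_k=w_k/Z$. With $\varphi(w,e)=(w+e)\ln(1+w/e)-w$, we obtain

$$
D_k(\mu)=\frac{\varphi(w_k,e_k)}{Z},\qquad
\sigma_S:=s(S,\mu)-1=\frac{B-w(S)}{Z-B}\in(-1,1).
$$

Let $\eta=1/(128Z^2)$, and suppose that the penalties satisfy

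$$
|\tau_k-D_k(\mu)|\le\eta/K\quad\text{for all }k.\tag{5.1}
$$

Then, for every $S$, the number $L(S,\mu)+\sum_{k\notin S}\tau_k$ is within $\eta$ of $\Gamma:=L([K],\mu)$.

If $w(S)=B$, then $S$ is admissible, and by (3.2) the multiplier $\mu$ maximizes the concave function $L(S,\cdot)$. Hence $G(S)\le\Gamma+\eta$.

If $S$ is admissible and $w(S)\ne B$, then $|\sigma_S|\ge1/Z$. The function $s(S,\cdot)$ is 16-Lipschitz on $[1/4,\infty)$, so (3.2) gives

$$
V(S)\ge L\Big(S,\mu+\frac{\sigma_S}{16}\Big)\ge L(S,\mu)+\frac{\sigma_S^2}{32}\ge L(S,\mu)+4\eta .
$$

Hence $G(S)\ge\Gamma+3\eta$. A rational number within $\eta/2$ of $\Gamma+2\eta$ separates the two cases and can be computed in polynomial time.

It remains to arrange (5.1). For equal thresholds, take $e_k=1$ and let $\tau_k$ be a positive rational approximation of $D_k(\mu)$.

For equal penalties, note that every integer $w\ge1$ satisfies

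$$
\varphi(w,w/4)=w\big(\tfrac54\ln5-1\big)>1,\qquad \varphi(w,w^2)\le1,
$$

where the second bound follows from $\varphi(w,e)\le w^2/e$. Also $|\partial_e\varphi|\le w/e\le4$ on $[w/4,w^2]$. Bisection therefore finds, in polynomial time, rationals $e_k\in[w_k/4,w_k^2]$ with $|\varphi(w_k,e_k)-1|\le1/(768KB^2)$. Since $Z\le2B+4B^2\le6B^2$, the common penalty $\tau_k=1/Z$ satisfies (5.1).

(ii) For $x>-1$ let

$$
\psi(x)=x-\ln(1+x)=x^2\int_0^1\frac{t\,dt}{1+tx}.\tag{5.2}
$$

For $x\ge0$ and $c_k=\epsilon_k/a_k-1$, define

$$
R(S,x)=\sum_{k\in S}a_k\,\psi(\min\{x,c_k\})+\sum_{k\notin S}\big(a_k\psi(x)+\tau_k\big).
$$

For admissible $S$ put $x_S=1/\lambda_S-1$. Since $\boldsymbol\pi^S$ and $\boldsymbol a$ both sum to one, $R(S,x_S)=G(S)$. By (5.2), $R(S,\cdot)$ is nondecreasing and $R(S,\kappa x)\le\kappa^2R(S,x)$ for $\kappa\ge1$. By Lemma 3.1(i), the constraint

$$
s\big(S,1/(1+x)\big)\ge1\tag{5.3}
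$$

holds exactly when $S$ is admissible and $x\ge x_S$. Thus (5.3) implies $G(S)\le R(S,x)$.

Let $Q$ be the product of the denominators of all $a_k$ and $\epsilon_k$. By (3.3), $x_S=(1-E-A)/A$ is zero or lies in $[1/Q,Q]$. Let $X$ consist of 0 and the numbers $(1+\delta)^i/Q$, $i\ge0$, up to the first that exceeds $Q$. This set has polynomial size. For an optimal set $S^*$, some $x\in X$ lies in $[x_{S^*},(1+\delta)x_{S^*}]$. The pair $(S^*,x)$ satisfies (5.3) and $R(S^*,x)\le(1+\delta)^2\min g$.

For each $x\in X$, we approximately minimize $R(S,x)$ subject to (5.3). Each component has two options, $k\in S$ and $k\notin S$, each with a nonnegative cost and a rational mass. Replace every cost by a rational upper bound within a factor $1+\delta$. Polynomially many bits suffice, because (5.2) gives $\psi(z)\ge z^2/(2\max\{1,1+z\})$.

The option $k\notin S$ has at least as much mass as the other, so we fix it whenever it is no more expensive. What remains is a nonnegative constant plus a minimum knapsack problem: choose items of least total cost whose total mass reaches a given bound. That problem has a fully polynomial approximation scheme [7], which we run with ratio $1+\delta$.

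Among the feasible pairs $(S,x)$ found, take the one of least rounded cost. It satisfies $g(\boldsymbol\pi^S)\le G(S)\le(1+\delta)^4\min g$. The rational vector $\boldsymbol\pi^S$ is obtained by testing the break-points $a_k/\epsilon_k$ and applying (3.3). Replacing $\delta$ by $\delta/8$ completes the proof. □

## 6 Conclusions

We have reduced the time for the $\epsilon$-sparse weight update from quadratic to linear, and shown that its regularization path is exactly as hard as sorting. The algorithm rests on the interlacing $\Delta_m\le b_m\le\Delta_{m+1}$ and on a test that always advances one of two binary searches. The same dual formula gives a nearly linear algorithm for any fixed number of parameter classes, while the unrestricted problem is NP-hard and has a fully polynomial approximation scheme. These are worst-case bounds, and we have not measured running times. We leave open whether the factor $\log\log K$ can be removed for unsorted input with two or more classes.
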